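\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{examp}[thm]{Example}

\newcommand{\D}{\mathsf{D}}
\newcommand{\im}{\mathsf{i}}
\newcommand{\Pv}{\mathsf{P}}
\newcommand{\Pos}{\mathit{Pos}}
\newcommand{\Sub}{\mathit{Sub}}
\newcommand{\Subeq}{\mathit{Subeq}}
\newcommand{\Ipt}{\mathit{Ipt}}
\newcommand{\Mgt}{\mathit{Mgt}}
\newcommand{\mgu}{\mathsf{mgu}}
\newcommand{\pairing}{\mathsf{pairing}}
\newcommand{\shift}{\mathsf{shift}}
\newcommand{\csize}{\textup{\textsf{c-size}}}
\newcommand{\scsize}{\textup{\textsf{sc-size}}}
\newcommand{\inst}{\mathrel{\dot{\geq}}}
\newcommand{\geqc}{\geq_{\mathrm{c}}}
\newcommand{\gtrc}{>_{\mathrm{c}}}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}

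\title{A Direct Proof of the Subproof Replacement Theorem\\ for Condensed Detachment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A proof by condensed detachment can be written as a term whose formulas are
recovered by unification. Wernhard and Bibel showed that if non-overlapping
subproofs are replaced by a proof whose most general theorem subsumes the
formulas used at the replaced positions, then the most general theorem of the
result subsumes the original one. We prove this by writing down one unifier for
the new term and checking it node by node. The only outside result needed is
the existence of most general unifiers. The given and the inserted proofs are
assumed to have most general theorems. That the result has one is part of the
conclusion, and a different proof may be inserted at each position. We also
derive the companion theorem of Wernhard and Bibel on compacted proof size,
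under its original hypotheses, from a single set inclusion.
\end{abstract}

\section{Introduction}
\label{sec-intro}

Proofs found in Automated Theorem Proving (ATP) are often far longer than
necessary. When a proof is available as a term, it can be shortened by
exchanging subterms for better ones. Condensed detachment (CD), due to Carew
A.~Meredith \cite{mp63}, is a natural setting for this. A CD proof is a binary
tree, called a \emph{D-term}, with axioms at its leaves and applications of modus
ponens at its inner nodes. Its formulas are left implicit and are obtained by
solving one unification problem for the whole tree. A local change to the tree
may therefore alter the formulas at all nodes, or make the problem unsolvable.

Christoph Wernhard and Wolfgang Bibel \cite{wb21,wb24} identified a condition
under which such a change is safe. They distinguish the \emph{most general
theorem} (MGT) of a subproof, which it proves on its own, from its
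\emph{in-place theorem} (IPT), the instance that the surrounding proof actually
uses. Their theorem on \emph{IPT-based subproof replacement}
\cite[Sect.~4.2.3]{wb24} concerns the insertion of a D-term $e$ at
non-overlapping positions of a D-term $d$. If the MGT of $e$ subsumes the IPTs of
$d$ at these positions, then the MGT of the result subsumes that of $d$,
provided that all these MGTs are defined. This is the central theorem of their
paper, in that it justifies all five reductions of \cite[Sect.~4.3]{wb24}. It is
obtained there from a core lemma whose proof, with its preparation, takes about
six pages.

Our purpose is to prove this theorem in a simpler way. The experimental results
of \cite{wb24}, including the short derivation for \L{}ukasiewicz's problem,
are not our subject. We contribute the following.
\begin{enumerate}
\item A proof of the replacement theorem and of the core lemma that consists of
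  one definition and its verification (Theorem~\ref{thm-ipt}). It needs no
  induction, no renaming apart, no idempotence and no decomposition of
  unifiers.
\item A somewhat stronger statement, which the same proof yields. The inserted
  D-terms may differ from each other. If they and $d$ have MGTs and the
  subsumption condition holds, then the result is shown to have an MGT.
\item A shorter proof of the companion size theorem \cite[Sect.~4.1.3]{wb24}
  (Theorem~\ref{thm-size}). It concerns the replacement of all occurrences of a
  compound subterm $e$ by a term whose compound strict subterms are all strict
  subterms of $e$.
\end{enumerate}

Section~\ref{sec-background} describes the known proof and the older ideas on
which ours draws. Section~\ref{sec-basis} supplies the definitions. The proofs
are in Sect.~\ref{sec-replace}, where Sect.~\ref{subsec-formulas} contains the
main theorem and can be read independently of Sect.~\ref{subsec-size}. In
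Sect.~\ref{sec-conclusion} we close with a comparison of the arguments.

\section{Relating Subproof Replacement with Earlier Work}
\label{sec-background}

\subsection{The Proof by Decomposition of Unifiers}

The replacement theorem appeared in 2021 \cite[Theorem~16]{wb21}. Its proof in
\cite[Sect.~4.2]{wb24} solves the constraints inside the replaced subterms and
those of their context separately. A lemma of Elmar Eder
\cite[Lemma~4.6]{eder85} then serves to express the overall most general
unifier through these partial solutions and a residual unification problem. The
\emph{Subproof Replacement Monotonicity Core Lemma} compares the expressions
obtained before and after the replacement, and ends by exhibiting a unifier for
the new residual problem. Its proof has four parts and some fifty numbered
steps, many of which keep track of the variables in the domains and ranges of
substitutions.

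We know of no other published proof of the theorem. In a framework of proof
terms with parameters, Wernhard and Zsolt Zombori \cite[Proposition~4]{wz25}
state a related law that computes the MGT of a linear context filled with
subproofs from the MGTs of the parts. Wernhard \cite[Sect.~2]{w26} recalls that
a proof term proves just the instances of its MGT, and refers to earlier
accounts for details. Neither statement is used below.

\subsection{Grafting in Type Theory and Logic Programming}
\label{subsec-grafting}

If all formulas of a derivation are written out, a subderivation can be
exchanged for any other one with the same conclusion. In type assignment this is
the familiar \emph{replacement lemma}; see J.~Roger Hindley and Jonathan Seldin
\cite{hs86}, or the note \cite{chop02}. It bears on CD because MGTs correspond
to principal type-schemes \cite{hindley69}, as worked out by Hindley and David
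Meredith \cite{hm90}. In logic programming, Pierre Deransart and Jan
Ma\l{}uszy\'nski \cite{dm93} attach a set of equations to the \emph{skeleton} of
a derivation tree. They show that the skeleton carries a derivation exactly if
the equations are unifiable, and that a most general unifier gives a most
general derivation (see also \cite[Sect.~2.1]{ds00}).

The idea behind our proof, to instantiate the new subproof and graft it into the
old proof, comes from this tradition and is not claimed as new. What we add is
that the grafting can be done on the unifiers themselves. Derivations with
explicit formulas, and the theorems that connect them with unifiers, are then
not needed.

\section{A Formal Basis}
\label{sec-basis}

The notions in this section are those of \cite[Sects.~3 and~4.1]{wb24}.

\subsection{Notation}

A \emph{substitution} maps variables to terms and moves only finitely many
variables. Substitutions are written in postfix notation, so that
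$t\sigma\rho = (t\sigma)\rho$. We write $t \inst u$, and say that $u$
\emph{subsumes} $t$, if $t = u\rho$ for some substitution $\rho$. This relation
is transitive.

A \emph{unifier} of a finite set $M$ of pairs of terms is a substitution
$\theta$ with $t\theta = u\theta$ for all $\{t,u\} \in M$. A unifier $\sigma$ is
\emph{most general} if every unifier of $M$ has the form $\sigma\eta$. We use
Robinson's unification theorem \cite{robinson65}: \emph{a finite set of pairs of
terms that has a unifier has a most general unifier.} In that case $\mgu(M)$
denotes an arbitrarily chosen one. Our proofs work for every choice, and thus in
particular for the \emph{clean} unifiers chosen in \cite{wb24}.

A \emph{position} is a finite sequence of positive integers. The empty position
is $\epsilon$, and $p.s$ is the concatenation of $p$ and $s$. We write
$p \leq q$ if $p$ is a prefix of $q$, and $p < q$ if it is a strict prefix. Two
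positions are \emph{incomparable} if neither is a prefix of the other. The set
of positions of a term $d$ is $\Pos(d)$, its subterm at $p$ is $d|_p$, and
$d[e]_p$ is the result of replacing that occurrence by $e$. The result of
simultaneously replacing all occurrences of $e$ in $d$ by $e'$ is
$d[e \mapsto e']$.

\subsection{Proof Structures: D-Terms and their Sizes}

\begin{defn}
A \emph{D-term} is either a constant from a given set of \emph{primitive
D-terms}, or a \emph{compound} term $\D(d_1,d_2)$ with D-terms $d_1,d_2$.
\end{defn}

In $\D(d_1,d_2)$, the term $d_1$ proves the major premise of a detachment step
and $d_2$ proves the minor premise.

\begin{defn}
Let $\Subeq(d)$ be the set of compound subterms of a D-term $d$, and let
$\Sub(d) \eqdef \Subeq(d) \setminus \{d\}$. The \emph{compacted size} and the
\emph{SC size} of $d$ are
\[
  \csize(d) \eqdef |\Subeq(d)|, \qquad
  \scsize(d) \eqdef \sum_{g \in \Subeq(d)} \csize(g).
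\]
We write $e \geqc e'$ if $\Sub(e) \supseteq \Sub(e')$, and $e \gtrc e'$ if this
inclusion is strict.
\end{defn}

The compacted size counts the detachment steps when every subproof is carried
out only once. In \cite{wb24} the sum for the SC size also ranges over the
primitive subterms, which contribute $0$.

\subsection{Pairings, In-Place Theorem (IPT) and Most General Theorem (MGT)}

Object-level formulas are first-order terms over a signature that includes a
binary symbol $\im$ for implication. The unary predicate $\Pv$ expresses
provability.

\begin{defn}
For positions $p$ and integers $k \geq 1$, let $y_p$ and $x^k_p$ be pairwise
distinct variables. The letter $v$ stands for $y$ or for some $x^k$, so that
$v_p$ ranges over the variables with subscript $p$. The renaming $\shift_p$
replaces each $v_s$ by $v_{p.s}$. An \emph{axiom assignment} $\alpha$ maps
primitive D-terms $a$ to terms $a\alpha$ whose variables are among
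$x^1_\epsilon, x^2_\epsilon, \ldots$
\end{defn}

From now on $\alpha$ is an arbitrary axiom assignment that is defined on all
primitive D-terms under consideration. We omit it from the notation.

\begin{defn}
\label{def-pairing}
For a D-term $d$ and $p \in \Pos(d)$ let
\[
  \pairing(d,p) \eqdef
  \begin{cases}
    \{y_p,\ (d|_p)\alpha\,\shift_p\} & \text{if $d|_p$ is primitive},\\
    \{y_{p.1},\ \im(y_{p.2},y_p)\} & \text{if $d|_p$ is compound},
  \end{cases}
\]
and let $M(d) \eqdef \{\pairing(d,p) \mid p \in \Pos(d)\}$. If $M(d)$ has a
unifier, we say that $d$ \emph{has an MGT} and put
\[
  \Ipt(d,p) \eqdef \Pv(y_p\,\mgu(M(d))), \qquad
  \Mgt(d) \eqdef \Ipt(d,\epsilon).
\]
\end{defn}

Thus $y_p$ stands for the formula at $p$. A leaf pairing makes it an instance of
an axiom, and an inner pairing makes it the conclusion of a detachment step. Two
properties can be read off the definition.
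\begin{description}
\item[Locality.] The pair $\pairing(d,p)$ depends only on $p$ and the symbol of
  $d$ at $p$. Its variables are $y_p$ and possibly some $x^k_p$ at a leaf, and
  $y_p, y_{p.1}, y_{p.2}$ at an inner node.
\item[Shift.] For $p.s \in \Pos(d)$ we have
  $\pairing(d,p.s) = \pairing(d|_p,s)\,\shift_p$.
\end{description}

\section{Replacing Subproofs}
\label{sec-replace}

\subsection{Effects on the Compacted Size}
\label{subsec-size}

We begin with the purely structural theorem of \cite[Sect.~4.1.3]{wb24}. The
proof condenses the counting argument given there into one inclusion, from which
both parts follow.

\begin{thm}[Compacted Size under Replacement]
\label{thm-size}
Let $d,e,e'$ be D-terms such that $e$ occurs in $d$, and let
$d' = d[e \mapsto e']$.
\begin{enumerate}
\item[(i)] If $e$ is compound and $e \geqc e'$, then
  $\csize(d) \geq \csize(d')$.
\item[(ii)] If $e \gtrc e'$, then $\scsize(d) > \scsize(d')$.
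\end{enumerate}
\end{thm}

\begin{proof}
In both cases $e$ is compound and $\Sub(e') \subseteq \Sub(e)$. Write $f^*$ for
$f[e \mapsto e']$. We claim that for every D-term $f$
\begin{equation}
  \Subeq(f^*) \subseteq \{g^* \mid g \in \Subeq(f)\}. \tag{$*$}
\end{equation}
This is clear if $e$ does not occur in $f$. Otherwise, let $h = f^*|_p$ be
compound. If $p$ lies strictly inside an inserted copy of $e'$, then
$h \in \Sub(e') \subseteq \Sub(e) \subseteq \Subeq(f)$, and $h = h^*$ because
$h$ is too small to contain $e$. For any other $p$ we have $h = (f|_p)^*$, and
$f|_p$ is compound because the replacement fixes primitive D-terms. This proves
$(*)$.

By $(*)$, $\csize(f^*) \leq \csize(f)$ for all $f$, which gives (i). If
$e \gtrc e'$, this inequality is strict for $f = e$, since
$\csize(e') \leq |\Sub(e')| + 1 \leq |\Sub(e)| < \csize(e)$. As
$e \in \Subeq(d)$, a second use of $(*)$ gives
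\[
  \scsize(d') \;\leq \sum_{g \in \Subeq(d)} \csize(g^*)
  \;< \sum_{g \in \Subeq(d)} \csize(g) \;=\; \scsize(d). \qedhere
\]
\end{proof}

\subsection{Effects on the Proven Formulas}
\label{subsec-formulas}

We come to the main theorem. When the subterms of $d$ at pairwise incomparable
positions $p_1,\ldots,p_n$ are replaced, we call $q \in \Pos(d)$ \emph{retained}
if there is no $j$ with $p_j < q$. The retained positions include $\epsilon$ and
the $p_j$ themselves, and all of them are also positions of the resulting
D-term.

\begin{thm}[IPT-Based Subproof Replacement]
\label{thm-ipt}
Let $d, e_1, \ldots, e_n$, where $n \geq 0$, be D-terms that have MGTs. Let
$p_1,\ldots,p_n \in \Pos(d)$ be pairwise incomparable, and assume that
\[
  \Ipt(d,p_j) \inst \Mgt(e_j) \quad \text{for } j = 1,\ldots,n.
\]
Then $d' = d[e_1]_{p_1}\ldots[e_n]_{p_n}$ has an MGT, and there is a
substitution $\eta$ such that
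\[
  \Ipt(d,q) = \Ipt(d',q)\,\eta \quad \text{for all retained positions } q.
\]
In particular, $\Mgt(d) \inst \Mgt(d')$.
\end{thm}

\begin{proof}
Let $\sigma = \mgu(M(d))$ and $\tau_j = \mgu(M(e_j))$. By assumption there are
substitutions $\rho_j$ with
\begin{equation}
  y_{p_j}\sigma = y_\epsilon\tau_j\rho_j. \label{eq-hyp}
\end{equation}
Define $\theta$ on the finitely many variables $v_r$ of $M(d')$ by
\begin{equation}
  v_r\theta \eqdef
  \begin{cases}
    v_s\tau_j\rho_j & \text{if } r = p_j.s,\\
    v_r\sigma & \text{if no $p_j$ is a prefix of $r$},
  \end{cases}
  \label{eq-theta}
\end{equation}
and let it fix all other variables. This is unambiguous, since at most one of
the incomparable positions $p_j$ is a prefix of $r$. For $r \in \Pos(d')$ and
retained $q$ we obtain three equations, justified below.
\begin{align}
  y_q\theta &= y_q\sigma, && \label{eq-keep}\\
  \pairing(d',r)\,\theta &= \pairing(e_j,s)\,\tau_j\rho_j
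    && \text{if } r = p_j.s, \label{eq-in}\\
  \pairing(d',r)\,\theta &= \pairing(d,r)\,\sigma
    && \text{if no $p_j$ is a prefix of $r$}. \label{eq-out}
\end{align}
If $q = p_j$, then \eqref{eq-keep} follows from \eqref{eq-hyp} and the first case
of \eqref{eq-theta}. Otherwise it is the second case of \eqref{eq-theta}.
Equation~\eqref{eq-in} follows from Shift and the first case of
\eqref{eq-theta}, as $d'|_{p_j} = e_j$. In \eqref{eq-out}, the terms $d$ and $d'$
have the same symbol at $r$ and hence, by Locality, the same pairing. On its
variables $\theta$ agrees with $\sigma$: for the $x^k_r$ by \eqref{eq-theta}, and
for the others by \eqref{eq-keep}, because $r$ and its children are retained.

On the right sides of \eqref{eq-in} and \eqref{eq-out} the two members of the
pair are equal. So $\theta$ unifies $M(d')$. Hence $\sigma' = \mgu(M(d'))$
exists, and $\theta = \sigma'\eta$ for some $\eta$. Now \eqref{eq-keep} reads
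$y_q\sigma = y_q\sigma'\eta$, which is the claim.
\end{proof}

For $e_1 = \cdots = e_n$, the consequence $\Ipt(d,q) \inst \Ipt(d',q)$ is the
core lemma of \cite[Sect.~4.2.2]{wb24}, and its case $q = \epsilon$ is the
replacement theorem of \cite[Sect.~4.2.3]{wb24}. By a convention of that paper,
both are asserted only when all most general unifiers in them exist, including
the one for $d'$. Our assumption that $d$ and the $e_j$ have MGTs is therefore no
additional restriction.

Variables need not be kept apart in the proof because \eqref{eq-theta} lists the
final values of $\theta$, and these are substituted simultaneously. It does not
matter which variables occur in them, as the following example shows.

\begin{examp}
\label{examp-theta}
Let $1\alpha = \im(x^1_\epsilon,x^1_\epsilon)$ and
$2\alpha = \im(\im(x^1_\epsilon,x^2_\epsilon),\im(x^1_\epsilon,x^2_\epsilon))$.
We replace both leaves of $d = \D(2,2)$ by the D-term $1$, so that $p_1 = 1$,
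$p_2 = 2$ and $d' = \D(1,1)$. With $u = \im(x^1_2,x^2_2)$ and $t = \im(u,u)$ we
can take
\begin{gather*}
  \sigma = \{y_\epsilon \mapsto t,\ y_1 \mapsto \im(t,t),\ y_2 \mapsto t,\
             x^1_1 \mapsto u,\ x^2_1 \mapsto u\},\\
  \tau_1 = \tau_2 = \{y_\epsilon \mapsto \im(x^1_\epsilon,x^1_\epsilon)\},
  \qquad \rho_1 = \{x^1_\epsilon \mapsto t\},
  \qquad \rho_2 = \{x^1_\epsilon \mapsto u\}.
\end{gather*}
Then \eqref{eq-theta} gives
\[
  \theta = \{y_\epsilon \mapsto t,\ y_1 \mapsto \im(t,t),\ y_2 \mapsto t,\
             x^1_1 \mapsto t,\ x^1_2 \mapsto u\}.
\]
Here $\rho_1$ and $\rho_2$ conflict, and $\theta$ maps $x^1_2$ to a term that
contains $x^1_2$. Nevertheless $\theta$ unifies $M(d')$. Up to renaming,
$\Mgt(d')$ is $\Pv(\im(x,x))$, which strictly subsumes $\Mgt(d) = \Pv(t)$.
\end{examp}

\subsection{Replacement Based on the MGT, and C-Reduction}

The second replacement theorem of \cite[Sect.~4.2.3]{wb24} compares MGTs only. It
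follows from Theorem~\ref{thm-ipt} together with a proposition from
\cite[Sect.~3.3.5]{wb24}, which can also be proven by writing down a unifier.

\begin{prop}
\label{prop-restrict}
If the D-term $d$ has an MGT and $p \in \Pos(d)$, then $d|_p$ has an MGT and
$\Ipt(d,p) \inst \Mgt(d|_p)$.
\end{prop}

\begin{proof}
Let $\sigma = \mgu(M(d))$ and put $v_s\theta \eqdef v_{p.s}\sigma$ for the
variables $v_s$ of $M(d|_p)$. By Shift,
$\pairing(d|_p,s)\theta = \pairing(d,p.s)\sigma$ for all $s \in \Pos(d|_p)$. So
$\theta$ unifies $M(d|_p)$, and $y_p\sigma = y_\epsilon\theta$ is an instance of
$y_\epsilon\,\mgu(M(d|_p))$.
\end{proof}

\begin{cor}[MGT-Based Subproof Replacement]
\label{cor-mgt}
Let $d,e$ be D-terms that have MGTs, and let $p \in \Pos(d)$. If
$\Mgt(d|_p) \inst \Mgt(e)$, then $d[e]_p$ has an MGT and
$\Mgt(d) \inst \Mgt(d[e]_p)$.
\end{cor}

\begin{proof}
By Proposition~\ref{prop-restrict}, $\Ipt(d,p) \inst \Mgt(d|_p) \inst \Mgt(e)$.
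Apply Theorem~\ref{thm-ipt} with $n = 1$.
\end{proof}

Structure and formulas come together in \emph{C-reduction}
\cite[Sect.~4.3.2]{wb24}, the passage from $d$ to $d'$ in the next statement.

\begin{cor}[C-Reduction]
Let $d,e'$ be D-terms that have MGTs, and let $e$ be a subterm of $d$ with
$e \gtrc e'$. Assume that $\Ipt(d,p) \inst \Mgt(e')$ whenever $d|_p = e$. Then
$d' = d[e \mapsto e']$ has an MGT, and
\[
  \Mgt(d) \inst \Mgt(d'), \qquad \csize(d) \geq \csize(d'), \qquad
  \scsize(d) > \scsize(d').
\]
In particular, every sequence of C-reductions is finite.
\end{cor}

\begin{proof}
Distinct occurrences of $e$ are at incomparable positions, and $e \gtrc e'$
implies that $e$ is compound. Hence Theorems~\ref{thm-ipt} and~\ref{thm-size}
apply. The SC size is a natural number and cannot decrease forever.
\end{proof}

\section{Conclusion}
\label{sec-conclusion}

To show that the new MGT subsumes the old one, it is enough to exhibit
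\emph{some} unifier for the new D-term that leaves the root formula unchanged.
The proof in \cite{wb24} first describes the \emph{most general} unifiers of both
D-terms through their parts. That description is what calls for Eder's lemma,
the decomposition lemma, clean unifiers and the bookkeeping of variables. All of
these disappear with \eqref{eq-theta}.

A proof could also be assembled from the classical results in
Sect.~\ref{subsec-grafting}. One would introduce derivations with explicit
formulas and show that unifiers of $M(d)$ yield derivations, that derivations
are closed under instantiation and grafting, and that every derivation comes
from a unifier. The last of these steps already requires a substitution that is
defined position by position and checked against each pairing. The proof of
Theorem~\ref{thm-ipt} consists of one such definition and check, and does without
the intermediate notion and the other steps.

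\begin{thebibliography}{99}

\bibitem{chop02}
Choppella, V.: Replacement Lemma and its proof. Course note, Indiana University
(2002)

\bibitem{dm93}
Deransart, P., Ma\l{}uszy\'nski, J.: A Grammatical View of Logic Programming.
MIT Press, Cambridge, MA (1993)

\bibitem{ds00}
Deransart, P., Smaus, J.-G.: Well-typed logic programs are not wrong. Research
Report 4082, INRIA (2000). arXiv:cs/0012015

\bibitem{eder85}
Eder, E.: Properties of substitutions and unifications. J. Symb. Comput.
\textbf{1}(1), 31--46 (1985)

\bibitem{hindley69}
Hindley, J.R.: The principal type-scheme of an object in combinatory logic.
Trans. Amer. Math. Soc. \textbf{146}, 29--60 (1969)

\bibitem{hm90}
Hindley, J.R., Meredith, D.: Principal type-schemes and condensed detachment.
J. Symb. Log. \textbf{55}(1), 90--105 (1990)

\bibitem{hs86}
Hindley, J.R., Seldin, J.P.: Introduction to Combinators and $\lambda$-Calculus.
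Cambridge University Press, Cambridge (1986)

\bibitem{mp63}
Meredith, C.A., Prior, A.N.: Notes on the axiomatics of the propositional
calculus. Notre Dame J. Formal Logic \textbf{4}(3), 171--187 (1963)

\bibitem{robinson65}
Robinson, J.A.: A machine-oriented logic based on the resolution principle.
J. ACM \textbf{12}(1), 23--41 (1965)

\bibitem{w26}
Wernhard, C.: Generating theorems by generating proof structures (extended
version). arXiv:2602.15511 (2026)

\bibitem{wb21}
Wernhard, C., Bibel, W.: Learning from \L{}ukasiewicz and Meredith:
Investigations into proof structures (extended version). arXiv:2104.13645 (2021)

\bibitem{wb24}
Wernhard, C., Bibel, W.: Investigations into proof structures. J. Autom.
Reasoning \textbf{68} (2024). Section numbers refer to arXiv:2304.12827

\bibitem{wz25}
Wernhard, C., Zombori, Z.: Mathematical knowledge bases as grammar-compressed
proof terms: Exploring Metamath proof structures. arXiv:2505.12305 (2025)

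\end{thebibliography}

\end{document}
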